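# The Value of Selective Information in Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telling selfish end-hosts how link latencies respond to load can improve routing, but it can also make routing worse. We determine the best worst-case total latency that a network can guarantee by choosing how much of this information each host receives. Disclosure is truthful in that a link may withhold any part of its latency slope but never overstate it, and hosts take the disclosed slope at face value. Suppose that $K$ hosts with arbitrary demands share one set of paths and that latencies are convex. Then the Price of Anarchy is unbounded with no disclosure and, for $K\ge4$, with full disclosure. In contrast, a simple link-local rule guarantees a ratio $R_K=1,2,4,6,10,15,\ldots=\Theta(3^{K/3})$ on every topology. Over arbitrary common path sets, this value is exact: no truthful disclosure does better, even if tailored to the instance. For polynomial latencies of unrestricted degree, the corresponding value is $e^{\Theta(\sqrt K)}$. For hosts with different path sets, we give the exact value for every class of convex latencies that contains the constants.

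## 1 Introduction

The cost of uncoordinated path selection is commonly measured by the *Price of Anarchy*, the ratio between the cost of the worst equilibrium and the optimal cost. In the Wardrop model [17], this ratio is governed by the steepness of the latency functions, and it is unbounded if steepness is unrestricted [13,15].

Scherrer, Perrig and Schmid [16] observed that the equilibrium also depends on what end-hosts know. They compared *latency-only information* (LI) with *perfect information* (PI), under which hosts also know latency functions and link loads. They found that PI is better on a family of parallel links and worse on ladder networks. Their comparison leaves open the design problem that motivated it, namely what a network should tell its hosts. We study two sides of this problem:

- ***Power of disclosure:*** Can a network obtain a guarantee that neither LI nor PI provides, merely by deciding who learns what?
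- ***Limits of disclosure:*** What is the best guarantee that any truthful disclosure can provide?

### 1.1 Practical Motivation

In a path-aware architecture, operators offer a set of paths between two autonomous systems (ASes), and end-hosts divide their traffic among these paths. The usual remedies for selfish routing are tolls and central control over part of the traffic. The first requires payments, and the second takes back the control that the architecture was meant to grant. Choosing which congestion information to pass on requires neither.

Information about slopes matters only to hosts that are large enough to affect their own latency. Our results are therefore aimed at traffic that is controlled by a small number of senders, such as large content providers.

### 1.2 Our Contributions

We extend the model of [16] to all degrees of information between LI and PI, chosen separately for each host and link (§2). Cost is total latency, and latency functions are smooth, non-decreasing and convex. Define

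$$R_0=0,\qquad R_K=\max_{1\le n\le K}\; n\,(1+R_{K-n}).$$

Thus $R_1,R_2,\ldots=1,2,4,6,10,15,22,33,\ldots$, and $R_K=\Theta(3^{K/3})$ (Appendix A.1).

Our main result is that **for $K$ hosts with a common path set, the best worst-case Price of Anarchy under truthful disclosure is exactly $R_K$.** The upper bound (§3) holds for every topology, all demands and all convex latencies. It is achieved by an explicit rule that needs no knowledge of the topology or of the optimum.

The lower bound (§4) holds for the best equilibrium of the best instance-specific disclosure. It uses a prescribed set of paths. If every path of the graph must be available, we prove only that the value lies between $K$ and $R_K$.

In §5 we solve the same problem for hosts with different path sets. Table 1 summarizes the results.

| Path sets and latencies | LI | PI | Best truthful disclosure |
|---|---|---|---|
| Common, convex | unbounded [15] | unbounded for $K\ge4$ | $R_K$ |
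| Common, polynomials of any degree | unbounded [15] | not studied here | $e^{\Theta(\sqrt K)}$ |
| Arbitrary, affine | $4/3$ [15] | at most $3/2$ [7] | $4K/(3K+1)$ |

**Table 1.** Worst-case Price of Anarchy with $K$ end-hosts.

## 2 Model and First Insights

### 2.1 Model

A network is a directed graph with link set $L$. Every link $\ell$ has a latency function $c_\ell:[0,\infty)\to[0,\infty)$ that is non-decreasing, convex and continuously differentiable. Polynomials always have non-negative coefficients. We write $z^+=\max\{z,0\}$.

There are $K$ sending end-hosts. Host $i$ splits a demand $d_i>0$ over a non-empty set $P_i$ of simple paths, and $d=\sum_i d_i$. The hosts have a *common path set* if $P_1=\dots=P_K$. This covers hosts that may use all paths between two ASes, as well as hosts that are all offered the same pre-selected paths.

A path-flow pattern $\mathbf F$ puts flow $f_{i,\ell}$ of host $i$ on link $\ell$, and $f_\ell=\sum_i f_{i,\ell}$. Its cost is the end-host cost of [16],

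$$C(\mathbf F)=\sum_{\ell\in L}f_\ell\,c_\ell(f_\ell),$$

and $\mathbf F^*$ denotes a pattern of minimum cost.

### 2.2 Degrees of Information

An LI host treats latencies as fixed, so it values link $\ell$ at $c_\ell(f_\ell)$. A PI host uses its true marginal cost $c_\ell(f_\ell)+f_{i,\ell}c'_\ell(f_\ell)$.

We allow link $\ell$ to disclose to host $i$ any slope $\sigma_{i,\ell}\in[0,c'_\ell(f_\ell)]$, that is, any valid lower bound on the true slope. As under LI, the host ignores what has not been disclosed. It also takes $\sigma_{i,\ell}$ as given. Its *perceived cost* of the link is then

$$m_{i,\ell}=c_\ell(f_\ell)+\sigma_{i,\ell}f_{i,\ell}\ \in\ I_{i,\ell}:=\big[\,c_\ell(f_\ell),\ c_\ell(f_\ell)+f_{i,\ell}\,c'_\ell(f_\ell)\,\big].$$

Every point of $I_{i,\ell}$ arises in this way, so we describe disclosure through the values $m_{i,\ell}$.

### 2.3 Equilibria

> **Truthful equilibrium.** A pattern $\mathbf F$ is a truthful equilibrium if there are values $m_{i,\ell}\in I_{i,\ell}$ such that every host $i$ uses only paths $\pi\in P_i$ that minimize $\sum_{\ell\in\pi}m_{i,\ell}$.

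Taking all lower endpoints gives the LI equilibria. Taking all upper endpoints gives the PI equilibria.

> **Local rule.** A local rule assigns to each link a non-empty convex set of permitted vectors $(m_{i,\ell})_i\in\prod_i I_{i,\ell}$. This set depends only on $c_\ell$, the demands and the flows $(f_{i,\ell})_i$, and it has a closed graph as a function of these flows. An *equilibrium of the rule* is a truthful equilibrium supported by permitted vectors.

Our upper bounds apply to every equilibrium of one local rule. Our lower bounds apply to every truthful equilibrium, however the disclosure is chosen.

A rule can also be replaced by a one-time announcement, as the following proposition shows (proof in Appendix A.2).

**Proposition 1.** *Every local rule has an equilibrium $\mathbf F$. If the slopes disclosed at $\mathbf F$ are announced as constants, then the resulting equilibria are the minimizers of a convex potential, and all of them have cost $C(\mathbf F)$.*

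### 2.4 Price of Anarchy at the Two Extremes

Under LI, the Price of Anarchy is unbounded for every $K$, already on two parallel links with latencies $1$ and $x^p$ [15]. Under PI, it is at most $K$ on parallel links [8]. This bound does not survive on general topologies (proof in Appendix A.3).

**Proposition 2.** *For every $K\ge4$, the Price of Anarchy under PI is unbounded on a fixed six-node network in which all hosts have the same origin and destination and may use every path.*

## 3 The Benefits of Selective Information

In this section the hosts have a common path set and are numbered so that $d_1\ge\dots\ge d_K$. Let

$$\alpha_i=d_i/d,\qquad t_{i,\ell}=f_{i,\ell}/\alpha_i,\qquad \hat c_\ell(z)=c_\ell(z)+z\,c'_\ell(z).$$

The quantity $t_{i,\ell}$ is the load that link $\ell$ would carry if all traffic were split in the same way as that of host $i$. The function $\hat c_\ell$ is the marginal social cost.

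> **Chain rule.** For host 1, let $m_{1,\ell}$ be the point of $I_{1,\ell}$ nearest to $\hat c_\ell(t_{1,\ell})$. To a host $i\ge2$, disclose the whole slope if $t_{i,\ell}>t_{i-1,\ell}$, nothing if $t_{i,\ell}<t_{i-1,\ell}$, and any part of it in case of equality.

This is a local rule. It steers the largest host towards a split that would be good for everybody, and it steers every other host towards the split of its predecessor. We prove the following theorem in the next three subsections.

**Theorem 1.** *For $K$ hosts with a common path set, every equilibrium $\mathbf F$ of the chain rule satisfies*

$$C(\mathbf F)\le\min\{R_K,\ d/d_K\}\cdot C(\mathbf F^*).$$

*If all latencies are polynomials, of any degree, then also*

$$C(\mathbf F)\le e\sqrt K\,e^{\sqrt{2K/e}}\cdot C(\mathbf F^*).$$

### 3.1 Reduction to a Single Link

Let $t_{0,\ell}$ be the load of link $\ell$ in $\mathbf F^*$. Since the path set is common, host $i$ could route the link flows $\alpha_i t_{i-1,\ell}$. The equilibrium condition therefore gives

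$$\sum_{\ell}m_{i,\ell}\,(t_{i,\ell}-t_{i-1,\ell})\le0\qquad(i=1,\dots,K).\tag{1}$$

Fix a link and drop its index. Write $x=\sum_{i\ge1}\alpha_it_i$ for its equilibrium load and $y=t_0$ for its optimal load. We seek weights $\mu_i\ge0$, depending only on the demands, such that

$$\sum_{i=1}^K\mu_i\,m_i\,(t_i-t_{i-1})+\mu_1\,y\,c(y)\ \ge\ x\,c(x).\tag{2}$$

Summing (2) over the links and using (1) then yields $C(\mathbf F)\le\mu_1C(\mathbf F^*)$.

Regard $t_0=y$ as a variable and define

$$\Lambda(y)=\sum_{i=1}^K\mu_i(t_i-t_{i-1}),\qquad S(y)=\sum_{i=1}^K\mu_i\alpha_it_i\,(t_i-t_{i-1})^+,$$

$$E(y)=c(x)\,\Lambda(y)+c'(x)\,S(y)+\mu_1\,y\,c(y).$$

**Lemma 1.** *If $E(y)\ge x\,c(x)$ for all $y\ge0$, then the chain rule satisfies (2) for all $y\ge0$.*

*Proof.* For $i\ge2$, the rule chooses $m_i\in I_i$ so as to maximize $m_i(t_i-t_{i-1})$. Hence

$$m_i(t_i-t_{i-1})=c(x)(t_i-t_{i-1})+\alpha_it_i\,c'(x)\,(t_i-t_{i-1})^+.$$

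If $m_1$ also maximizes $m(t_1-y)$ over $m\in I_1$, then the left side of (2) equals $E(y)$.

Otherwise there are two cases. Either $y<t_1$ and $m_1$ is not the upper endpoint, which implies $\hat c(t_1)\le m_1$. Or $y>t_1$ and $m_1$ is not the lower endpoint, which implies $\hat c(t_1)\ge m_1$. In both cases, convexity of $z\,c(z)$ gives

$$y\,c(y)+m_1(t_1-y)\ \ge\ t_1c(t_1)+(\hat c(t_1)-m_1)(y-t_1)\ \ge\ t_1c(t_1).$$

So the left side of (2) is at least $E(t_1)$. ∎

### 3.2 Choice of Weights

Given numbers $1\le\rho_1\le\dots\le\rho_K$, set $\mu_i=\sum_{j\ge i}\rho_j\alpha_j$ and $\mu_{K+1}=0$. Call an index $k$ a *break* if $k=K$ or $\rho_k<\rho_{k+1}$. Suppose that every break $k$ comes with a number $\kappa_k>0$ such that

$$\mu_i\alpha_i\ \ge\ \kappa_k\,(\alpha_i+\dots+\alpha_k)\qquad\text{for all }i\le k.\tag{3}$$

The next lemma attributes the overload of a link to the hosts up to some break.

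**Lemma 2.** *For all $y\ge0$ we have $\Lambda(y)\ge x-\mu_1y$. For every $0\le y<x$ there is a break $k$ such that*

$$\Lambda(y)\ge x-(1+\mu_{k+1})\,y\qquad\text{and}\qquad S(y)\ge\kappa_k\,\frac{x^2-y^2}{2}.$$

*Proof.* Summation by parts gives $\Lambda(y)=\sum_j\rho_j\alpha_j(t_j-y)$. The first claim follows because $\rho_j\ge1$.

Let $y<x$ and $W_j=\sum_{i=1}^j\alpha_i(t_i-y)$, so that $W_K=x-y$. Let $k$ be the first break with $W_k\ge x-y$. Then

$$\sum_{j\le k}\rho_j\alpha_j(t_j-y)=\rho_1W_k+\sum_{j<k}(\rho_{j+1}-\rho_j)(W_k-W_j)\ \ge\ x-y,$$

because only earlier breaks contribute to the last sum, and these have $W_j<W_k$. The terms of $\Lambda(y)$ with $j>k$ sum to at least $-\mu_{k+1}y$. This proves the bound on $\Lambda$.

For the bound on $S$, let $g(t)=(t^2-y^2)^+/2$ for $t\ge0$. This function is convex and non-decreasing, $g(t_0)=0$, and

$$t_i(t_i-t_{i-1})^+\ge\big(g(t_i)-g(t_{i-1})\big)^+.$$

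By (3),

$$S(y)\ \ge\ \kappa_k\sum_{i=1}^k(\alpha_i+\dots+\alpha_k)\big(g(t_i)-g(t_{i-1})\big)=\kappa_k\sum_{j=1}^k\alpha_j\,g(t_j).$$

Apply Jensen's inequality, placing the remaining mass $1-\sum_{j\le k}\alpha_j$ at $y$. The last sum is then at least $g(y+W_k)\ge g(x)$. ∎

Suitable weights exist for every demand vector. They are obtained from a concave envelope.

**Lemma 3.** *Let $r_0=0$ and $r_{j+1}\ge r_j+1$ for $j<K$. Let $q_0,\dots,q_{K-1}>0$ satisfy $r_{j+n}\ge n\,q_j$ whenever $n\ge1$ and $j+n\le K$. Then there are weights as above with $\mu_1=r_K$ such that, at every break $k$, we have $\mu_{k+1}=r_{K-k}$ and (3) holds with $\kappa_k=q_{K-k}$.*

*Proof.* Let $T_i=\alpha_i+\dots+\alpha_K$ and $T_{K+1}=0$. Let $\mu$ be the least concave function on $[0,1]$ that lies on or above the points $(T_i,r_{K-i+1})$ for $1\le i\le K+1$. It is piecewise linear, and its endpoints and corners are among these points.

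Put $\mu_i=\mu(T_i)$, and let $\rho_i$ be the slope of $\mu$ on $[T_{i+1},T_i]$. Then $\mu_1=r_K$ and $\mu_i=\sum_{j\ge i}\rho_j\alpha_j$. Concavity gives $\rho_1\le\dots\le\rho_K$. The rightmost linear piece rises by at least 1 over a width of at most 1, so $\rho_1\ge1$.

If $k$ is a break, then $T_{k+1}$ is a corner or the left endpoint, so $\mu_{k+1}=r_{K-k}$. For $i\le k$, we obtain

$$\mu_i\alpha_i\ \ge\ r_{K-i+1}\,\alpha_i\ \ge\ q_{K-k}\,(k-i+1)\,\alpha_i\ \ge\ q_{K-k}\,(\alpha_i+\dots+\alpha_k),$$

where the last step uses the ordering of the demands. ∎

### 3.3 Price of Anarchy

Suppose that (3) holds with $\kappa_k=1+\mu_{k+1}$ at every break. We verify the hypothesis of Lemma 1.

If $y\ge x$, then $E(y)\ge c(x)(x-\mu_1y)+\mu_1y\,c(y)\ge x\,c(x)$.

If $y<x$, take $k$ from Lemma 2 and put $\Delta=c(x)-c(y)\ge0$. Convexity of $c$ gives

$$c'(x)\,S(y)\ \ge\ \kappa_k\,y\,(x-y)\,c'(x)\ \ge\ \kappa_k\,y\,\Delta.$$

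Write $c(x)=c(y)+\Delta$ and apply one of the two bounds on $\Lambda$ to each part:

$$E(y)\ \ge\ c(y)(x-\mu_1y)+\Delta\,(x-\kappa_ky)+\kappa_ky\,\Delta+\mu_1y\,c(y)=x\,c(x).$$

Hence $C(\mathbf F)\le\mu_1C(\mathbf F^*)$. Two choices of weights meet our supposition:

- Lemma 3 with $r_j=R_j$ and $q_j=1+R_j$ gives $\mu_1=R_K$.
- The choice $\rho_1=\dots=\rho_K=1/\alpha_K$ has the single break $K$, satisfies (3) with $\kappa_K=1$, and gives $\mu_1=d/d_K$.

This proves the first part of Theorem 1. The part on polynomials uses the same lemmas with a different sequence $r_j$, and is proved in Appendix A.4. ∎

## 4 The Limits of Selective Information

We now show that knowledge of the whole instance does not help in the worst case, even if the network may also select the equilibrium.

**Theorem 2.** *Let $K\ge1$ and $\varepsilon>0$. For each of the following values $B$, there is an instance with $K$ hosts and a common path set in which every truthful equilibrium costs at least $B\cdot C(\mathbf F^*)$ and has positive cost:*

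1. *$B=R_K-\varepsilon$, with a prescribed path set;*
2. *$B=2^J/(J+2)$ for $J=\lfloor\sqrt{K/12}\rfloor$ and $K\ge12$, with a prescribed path set and polynomial latencies;*
3. *$B=K-\varepsilon$, on two parallel links.*

For $\delta>0$, let $\psi_\delta$ be a convex, continuously differentiable function that vanishes on $(-\infty,0]$ and satisfies $\psi_\delta'\le1$ and $\psi_\delta(u)\ge u-\delta$.

Part 3 shows the basic effect. Give each host demand 1, and take two links with latencies $1+2\eta$ and $\psi_{\eta^2}(x-K+\eta)$. The perceived cost of the second link never exceeds $1+\eta$, so all traffic uses it, at cost at least $K(\eta-\eta^2)$. Moving $\eta$ units to the first link gives cost $\eta(1+2\eta)$. Letting $\eta\to0$ proves part 3.

Thus a group of $n$ equal hosts will cause $n$ times as much cost as it avoids. We prove part 1 by iterating this effect: each group avoids the latency caused by the previous, much larger group. Part 2 follows the same plan and is proved in Appendix A.5.

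### 4.1 The Cascade Network

Any family of subsets of a set of links can be realized as a path set. Place the links in series, give each a parallel link of latency zero, and offer the paths that correspond to the subsets. We therefore describe paths by their other links only.

Unrolling the recurrence gives $K=n_1+\dots+n_J$ with

$$R_K=Q_1+\dots+Q_J,\qquad Q_k=n_1\cdots n_k,\qquad Q_0=1.$$

Fix $\gamma\in(0,1)$ and let $N$ be a large integer. Asymptotic notation refers to $N\to\infty$ and is uniform over equilibria. Define

$$w_1=1,\qquad N_k=N/w_k,\qquad w_{k+1}=w_k/(NN_k),\qquad \delta=w_{J+1}.$$

All $N_k$ are integers, and $N_k\delta\le N_kw_{k+1}=o(w_k)$ for $k\le J$.

*Group $k$* consists of $n_k$ hosts of demand $w_k/n_k$, so $d=1+o(1)$. *Level 0* is a single link of latency 1. For $1\le k\le J$, *level $k$* consists of $N_k$ links, each with latency

$$s_k\,\psi_\delta\big(x-d\,(1-1/N_k)\big),\qquad s_k=\gamma^kQ_k/w_k.$$

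A path of *type $k$*, for $0\le k\le J$, uses no link of the levels below $k$, every link of level $k$, and all but one link of each level above $k$. All such paths are offered to all hosts.

Spreading the demand uniformly over the paths of type 0 leaves zero latency on all levels $k\ge1$. Hence $C(\mathbf F^*)\le d$.

### 4.2 Truthful Equilibria

Let $\mathbf F$ be a truthful equilibrium. We may assume $C(\mathbf F)\le R_K$, since otherwise the claim holds for large $N$.

Let $H_k$ be the sum of the latencies in level $k$, so $H_0=1$. For $k\ge1$, every link of level $k$ has latency at most $s_kd/N_k=o(1)$. If its latency is positive, its load is at least $1-1/N$. Therefore

$$C(\mathbf F)\ \ge\ (1-1/N)\,(H_1+\dots+H_J),\tag{4}$$

and in particular $H_k=O(1)$.

Let $Z_k$ be the total flow on paths of type at least $k$, with $Z_{J+1}=0$. The loads in level $k$ sum to $(N_k-1)d+Z_k-N_kZ_{k+1}$. Hence

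$$H_k\ \ge\ s_k\,(Z_k-N_kZ_{k+1}-N_k\delta).$$

Downward induction on $k$ gives $Z_k=O(w_k)$ and $N_kZ_{k+1}=o(w_k)$. Consequently,

$$H_k\ \ge\ \gamma^kQ_k\,Z_k/w_k-o(1).\tag{5}$$

We now show by upward induction that $H_k\ge\gamma^kQ_k-o(1)$. This is true for $k=0$. Let $k\ge1$, and suppose that a host of group $k$ uses a path of type less than $k$. Consider switching to the path of type $k$ that agrees with it above level $k$.

- The switch adds one link of level $k$. Its perceived cost is at most $o(1)+s_kw_k/n_k=\gamma^kQ_{k-1}+o(1)$.
- The switch drops the link of level 0 if $k=1$, and all but at most one link of level $k-1$ otherwise. This saves a perceived cost of at least $H_{k-1}-o(1)\ge\gamma^{k-1}Q_{k-1}-o(1)$.

For large $N$ the switch is a strict improvement under every truthful disclosure, a contradiction. Thus group $k$ uses only types $k$ and above. Hence $Z_k\ge w_k$, and (5) completes the induction.

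By (4), $C(\mathbf F)\ge\sum_{k=1}^J\gamma^kQ_k-o(1)$. Choosing $\gamma$ close to 1 and then $N$ large proves part 1. ∎

## 5 End-Hosts with Different Path Sets

Without a common path set, the latency functions matter again. The optimal guarantee still has a closed form. For $K\ge2$ and a class $\mathcal C$ of latency functions, define

$$\Psi_{c,x}(y)=y\,c(y)+(x-y)\,c(x)+\frac{(x-y)^2\,c'(x)}{K-1},\qquad 
\Gamma_K(\mathcal C)=\sup_{\substack{c\in\mathcal C,\ 0<y<x\\ c(x)>0}}\frac{x\,c(x)}{\Psi_{c,x}(y)}.$$

**Theorem 3.** *Let $K\ge2$ and let $\mathcal C$ contain the non-negative constants. There is a local rule whose equilibria cost at most $\Gamma_K(\mathcal C)\,C(\mathbf F^*)$ in every instance with $K$ hosts, arbitrary path sets and latencies in $\mathcal C$, provided that $\Gamma_K(\mathcal C)$ is finite. Conversely, for every $B<\Gamma_K(\mathcal C)$ there is such an instance on three nodes, with all paths available, in which every truthful equilibrium costs more than $B\cdot C(\mathbf F^*)$.*

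Without the last term of $\Psi$, the supremum is the worst-case Price of Anarchy under LI [13]. That term therefore captures exactly what disclosure is worth.

For affine latencies, the ratio is a quotient of linear forms in $c$, so it suffices to consider $c(x)=1$ and $c(x)=x$. This gives $\Gamma_K=4K/(3K+1)$. For $c(x)=x^p$, the choice $y=(1-\ln p/p)\,x$ gives a ratio of $\Omega(p/\ln^2p)$. The common path set in Theorem 1 thus cannot be dropped.

### 5.1 Upper Bound

Consider a link with host flows $f_i$ and load $x$. If $x\,c'(x)=0$, set $m_i=c(x)$. Otherwise, let $y^\circ$ solve

$$\hat c(y)=c(x)+\frac{2(x-y)}{K-1}\,c'(x).\tag{6}$$

The left side minus the right side is continuous and strictly increasing in $y$, and it is positive at $y=x$. It is non-positive at $y_0=x(K+1)/(2K)$, because

$$c(x)+\tfrac xK\,c'(x)\ \ge\ c(y_0)+\big(x-y_0+\tfrac xK\big)\,c'(y_0)=\hat c(y_0).$$

So $y^\circ\in[y_0,x)$ is unique, and $h:=2(x-y^\circ)/(K-1)$ is at most $x/K$.

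> **Cap rule.** Set $m_i=c(x)+\min\{f_i,h\}\,c'(x)$.

The values $m_i$ are continuous in the flows, since $y^\circ$ is continuous where $x\,c'(x)>0$ and $0\le m_i-c(x)\le x\,c'(x)$. Hence this is a local rule.

Let $y_i$ be the host flows in $\mathbf F^*$, and let $y=\sum_iy_i$. Suppose that $x\,c'(x)>0$. As $h\le x/K$, at most $K-1$ hosts have $f_i<h$. Therefore

$$\sum_i\min\{f_i,h\}(f_i-y_i)\ \ge\ h(x-y)-\sum_{i:\,f_i<h}f_i(h-f_i)\ \ge\ h(x-y)-\frac{(K-1)h^2}{4}.$$

It follows that

$$\sum_im_i(f_i-y_i)+y\,c(y)\ \ge\ y\,c(y)+\big(c(x)+h\,c'(x)\big)(x-y)-\frac{(K-1)h^2}{4}\,c'(x).$$

The right side is convex in $y$ and, by (6), is minimized at $y^\circ$. Its minimum is $\Psi_{c,x}(y^\circ)\ge x\,c(x)/\Gamma_K$.

If $x\,c'(x)=0$, then $x$ minimizes $c$, so the left side is at least $x\,c(x)\ge x\,c(x)/\Gamma_K$.

Now sum over all links. In equilibrium, $\sum_\ell m_{i,\ell}(f_{i,\ell}-y_{i,\ell})\le0$ for every host $i$. Hence $C(\mathbf F^*)\ge C(\mathbf F)/\Gamma_K$.

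### 5.2 Lower Bound

Fix $c\in\mathcal C$, $0<y<x$ and $\varepsilon>0$. Host 1 has demand $y$, and its only path is a link $\beta$ with latency $c$. The other hosts have demand $(x-y)/(K-1)$ each. They start at a third node, which has a zero-latency link to the tail of $\beta$ and a link to the head of $\beta$ with constant latency

$$c(x)+\frac{x-y}{K-1}\,c'(x)+\varepsilon.$$

Under every truthful disclosure, these hosts strictly prefer $\beta$. The equilibrium cost is thus $x\,c(x)$. Sending them over the constant link gives cost $\Psi_{c,x}(y)+\varepsilon(x-y)$. Letting $\varepsilon\to0$ completes the proof of Theorem 3. ∎

## 6 Related Work

The LI and PI assumptions, and the question of what a path-aware network should disclose, are due to Scherrer, Perrig and Schmid [16]. Their LI equilibrium is the Wardrop equilibrium. For hosts that only send, their PI equilibrium is the Nash equilibrium of an atomic splittable routing game [9].

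Among hosts with the same origin and destination, PI is known to cost no more than LI on parallel links [10], on series-parallel networks [3], and for equal demands [7]. The result closest to Theorem 1 is that of Harks [8], who bounds the Price of Anarchy under PI by $K$ on parallel links, regardless of steepness. Proposition 2 shows that PI has no such bound on general two-terminal networks, whereas Theorem 1 recovers one through disclosure. Harks also shows that PI is unbounded for two hosts in general networks. Our instance in §5.2 follows his idea of letting flexible traffic impose a cost on a host that has no alternative.

Bounds for PI with restricted latency classes were given by Cominetti, Correa and Stier-Moses [7] and by Harks [8], and tight bounds by Roughgarden and Schoppmann [14]. We borrow from these works the method of summing variational inequalities and verifying the result link by link. The additional ingredients in §3 are the comparison of each host with the next larger one and the demand-dependent weights of Lemma 3.

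A disclosed slope acts like a host-specific toll that cannot exceed $f_{i,\ell}c'_\ell(f_\ell)$. Unrestricted marginal-cost tolls enforce the optimum in the Wardrop model [2], and they suggest our treatment of host 1. Bounded tolls [5] and misperceived costs [11] have been analyzed for infinitesimal agents. Central control over a fixed fraction of the traffic cannot bound the Price of Anarchy in single-commodity networks when the remaining agents are infinitesimal [4].

Other work on information in routing concerns knowledge of the available links [1], signals about a random network state [12], or slowdown signals for infinitesimal agents [6]. To the best of our knowledge, the optimal guarantee for truthful, host-specific disclosure of slopes has not been determined before.

## 7 Conclusion

For hosts with a common path set, truthful disclosure makes the Price of Anarchy independent of both the topology and the steepness of the latencies. Neither latency-only nor perfect information achieves this. The optimal guarantee is $R_K$, and links can attain it from their own state and the hosts' demands. For hosts with different path sets, a local rule is again optimal in the worst case.

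These guarantees concern the cost to end-hosts. No bound in terms of $K$ alone exists for the operator cost $\sum_\ell c_\ell(f_\ell)$ of [16]. To see this, take one host of demand 1, one link with latency $x$, and $n^2$ further parallel links with latency $nx$. Every truthful equilibrium puts at most $2/n$ on the first link, so its operator cost is at least $n-2$, while the optimum is 1.

Three questions remain open. The first is the exact value, between $K$ and $R_K$, when every path between the two ASes is available. The second is whether an equilibrium of the chain rule can be computed efficiently. The third is what can be guaranteed if all hosts must receive the same information.

## References

1. Acemoglu, D., Makhdoumi, A., Malekian, A., Ozdaglar, A.: Informational Braess' paradox: The effect of information on traffic congestion. Oper. Res. 66(4) (2018)
2. Beckmann, M., McGuire, C.B., Winsten, C.B.: Studies in the Economics of Transportation. Yale University Press (1956)
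3. Bhaskar, U., Fleischer, L., Huang, C.-C.: The price of collusion in series-parallel networks. In: IPCO (2010)
4. Bonifaci, V., Harks, T., Schäfer, G.: Stackelberg routing in arbitrary networks. Math. Oper. Res. 35(2), 330–346 (2010)
5. Bonifaci, V., Salek, M., Schäfer, G.: Efficiency of restricted tolls in non-atomic network routing games. In: SAGT (2011)
6. Brown, P.N.: Providing slowdown information to improve selfish routing. arXiv:2207.01721 (2022)
7. Cominetti, R., Correa, J.R., Stier-Moses, N.E.: The impact of oligopolistic competition in networks. Oper. Res. 57(6), 1421–1437 (2009)
8. Harks, T.: Stackelberg strategies and collusion in network games with splittable flow. Theory Comput. Syst. 48, 781–802 (2011)
9. Haurie, A., Marcotte, P.: On the relationship between Nash–Cournot and Wardrop equilibria. Networks 15, 295–308 (1985)
10. Hayrapetyan, A., Tardos, É., Wexler, T.: The effect of collusion in congestion games. In: STOC (2006)
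11. Meir, R., Parkes, D.: Playing the wrong game: Bounding externalities in diverse populations of agents. arXiv:1411.1751
12. Nachbar, J., Xu, H.: The power of signaling and its intrinsic connection to the price of anarchy. arXiv:2009.12903 (2020)
13. Roughgarden, T.: The price of anarchy is independent of the network topology. J. Comput. Syst. Sci. 67(2) (2003)
14. Roughgarden, T., Schoppmann, F.: Local smoothness and the price of anarchy in splittable congestion games. J. Econ. Theory 156, 317–342 (2015)
15. Roughgarden, T., Tardos, É.: How bad is selfish routing? J. ACM 49(2) (2002)
16. Scherrer, S., Perrig, A., Schmid, S.: The value of information in selfish routing. In: SIROCCO (2020). arXiv:2005.05191
17. Wardrop, J.G.: Some theoretical aspects of road traffic research. Proc. Inst. Civil Engineers (1952)

## Appendix A: Proofs

### A.1 Growth of $R_K$

Taking $n=3$ in the recurrence gives $R_K\ge3^{\lfloor K/3\rfloor}$ for $K\ge1$.

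Conversely, $R_K\le3^{K/3+1}-2$ by induction. For $n\ge2$, the inequality $n\le3^{n/3}$ gives $n(1+R_{K-n})\le3^{K/3+1}-n$. For $n=1$, we have $1+R_{K-1}\le3^{(K+2)/3}-1\le3^{K/3+1}-2$.

### A.2 Local Rules: Proof of Proposition 1

The patterns form a compact convex set, and all perceived costs lie in a fixed compact box. Map a pair $(\mathbf F,m)$ to the set of pairs $(\mathbf F',m')$ such that $\mathbf F'$ uses only shortest paths under $m$, and $m'$ is permitted at $\mathbf F$. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is an equilibrium of the rule.

With the slopes $\sigma_{i,\ell}$ held constant, the equilibrium conditions are the optimality conditions of the convex potential

$$\sum_\ell\int_0^{f_\ell}c_\ell(z)\,dz+\frac12\sum_{i,\ell}\sigma_{i,\ell}\,f_{i,\ell}^2.$$

On the segment between two minimizers, every summand is affine. So all minimizers have the same values $c_\ell(f_\ell)$, and the same $f_{i,\ell}$ wherever $\sigma_{i,\ell}>0$. They therefore have the same perceived costs and the same shortest perceived path lengths $\lambda_i$. Their cost $\sum_id_i\lambda_i-\sum_{i,\ell}\sigma_{i,\ell}f_{i,\ell}^2$ is then the same as well. ∎

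### A.3 Perfect Information: Proof of Proposition 2

The nodes are $O,a,b,b',a',D$. One large host and $K-1$ equal small hosts send from $O$ to $D$. Let $u=1/(10(K-1))\le1/30$. Table 2 lists the links and the host flows, which also determine the demands.

| Links | Latency | Large host | Each small host |
|---|---|---|---|
| $O\to a,\ a'\to D$ | slope $1/703$ | 2812 | $703u$ |
| $O\to b,\ b'\to D$ | slope $1/10$ | 50 | $10u$ |
| $a\to D,\ O\to a'$ | slope $1/460$ | 2760 | $713u$ |
| $a\to b',\ b\to a'$ | $\frac1{54}\big((x-51)^+\big)^{53/52}$ | 52 | 0 |
| $b\to a,\ a'\to b'$ | 0 | 0 | $10u$ |
| $b'\to b$ | 0 | 2 | 0 |

**Table 2.** A costly PI equilibrium.

A link marked with slope $s$, whose total load in the table is $\bar x$, has latency $\varepsilon\exp(s(x-\bar x)/\varepsilon)$. At $\bar x$, this function has value $\varepsilon$ and derivative $s$. Every path contains exactly two such links, so the terms $\varepsilon$ cancel when paths are compared, and we omit them.

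Assign to $(O,a,b,b',a',D)$ the potentials $(0,4,5,5,6,10)$ for the large host and $u\cdot(0,1,1,1.55,1.55,2.55)$ for a small host. For each host, the marginal cost of every link is at least the potential difference along it, with equality on the links that the host uses. On $a\to b'$ and $b\to a'$, the marginal cost is $\frac1{54}+\frac{53}{54}=1$ for the large host and $\frac1{54}\ge0.55u$ for a small host. The other links can be read off the table. The pattern is thus a PI equilibrium, and its cost is at least $104/54$.

The total flow contains one unit on each of the cycles $b\to a\to b'\to b$ and $b\to a'\to b'\to b$. Removing both cycles leaves an acyclic flow of the same value, which the hosts can share proportionally. It has load 51 on $a\to b'$ and $b\to a'$, so its cost is $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

### A.4 Polynomial Latencies: Upper Bound

For $0\le j\le K$, let

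$$v_j=\sqrt{2(K-j)/e},\qquad a_j=e\,v_0\,e^{v_0-v_j}.$$

Put $r_0=0$, $r_j=a_j$ for $0<j<K$, and $r_K=e\sqrt K\,e^{v_0}\ge a_K$. For $j<K$, put $q_j=a_j/v_j\ge1$.

We have $v_j-v_{j+n}\ge n/(ev_j)$. The inequalities $e^z\ge ez$ and $e^z\ge1+z$ then give

$$a_{j+n}\ge n\,q_j,\qquad a_{j+1}-a_j\ge a_j/(ev_j)\ge1.$$

So Lemma 3 applies. Moreover, $r_K/q_j=\sqrt{K-j}\;e^{v_j}\ge e^{v_j}$, and hence

$$q_j\big(1+\ln(r_K/q_j)\big)\ \ge\ q_j+a_j\ \ge\ 1+r_j.\tag{7}$$

By Lemma 1, it remains to show $E(y)\ge x\,c(x)$. If $y\ge x$, $y=0$ or $c\equiv0$, this follows from the first bound of Lemma 2. Otherwise let $\lambda=c(x)/c(y)$. Since $c$ has non-negative coefficients, $\ln c(z)$ is convex in $\ln z$. Therefore

$$c(x)\ln\lambda\ \le\ x\,c'(x)\ln\frac xy\ \le\ c'(x)\,\frac{x^2-y^2}{2y},$$

where the last step uses $\ln z\le(z-1/z)/2$ for $z\ge1$. With $k$ from Lemma 2 and $j=K-k$, we obtain

$$E(y)-x\,c(x)\ \ge\ y\,c(x)\,\big(q_j\ln\lambda+r_K/\lambda-1-r_j\big).$$

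The last factor is minimized at $\lambda=r_K/q_j$, where it is non-negative by (7). Thus $C(\mathbf F)\le r_K\,C(\mathbf F^*)$. ∎

### A.5 Polynomial Latencies: Lower Bound

Split the hosts into $J$ groups of at least $12J$ hosts each. Group $k$ has total demand $w_k=N^{-2(k-1)}$, shared equally, so $d=1+o(1)$ as $N\to\infty$.

Level 0 is one link of latency 1. For $1\le k\le J$, level $k$ consists of $N$ pairs of links, each link with latency

$$\frac1N\Big(\frac{2x}{d}\Big)^{p_k},\qquad p_k=JN/w_k.$$

A path of type $k$ avoids the levels below $k$ and uses exactly one link of every pair above level $k$. A path of type 0 also uses the link of level 0. A path of type $k\ge1$ uses, in level $k$, both links of one pair and exactly one link of every other pair. All such paths are offered. Uniform routing over type 0 gives $C(\mathbf F^*)\le d(J+1)\le J+2$.

It suffices to show that, for large $N$, every truthful equilibrium costs more than $2^J$. Suppose that one costs at most $2^J$.

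Define $Z_k$ as in §4.2. The loads in level $k$ sum to $Nd+u_k$, where $u_k=Z_k-(N+1)Z_{k+1}$. By Jensen's inequality, this level costs at least $d\,(1+u_k/(Nd))^{p_k+1}$. Hence

$$u_k\le Nd\,\big(2^{J/p_k}-1\big)=(\ln2+o(1))\,w_k.$$

Downward induction gives $Z_k\le(\ln2+o(1))\,w_k<w_k$. So for each $k\ge1$, some host $i$ of group $k$ uses a path $\pi$ of type less than $k$.

Let $G_0=1$, and let $G_k$ be the sum, over the pairs of level $k$, of the smaller latency in the pair. We show by induction that $G_k\ge(3-o(1))\,G_{k-1}$, so we may assume $G_{k-1}\ge1$.

Call a link of level $k$ *expensive* if $m_{i,\ell}\ge G_{k-1}$. Every link of level $k$ outside $\pi$ is expensive. Otherwise host $i$ would gain by adding that link to $\pi$ and dropping all lower levels. An expensive link has load at least $1/4$, since otherwise $m_{i,\ell}\le(1+p_k)2^{-p_k}/N<1$. It therefore satisfies

$$c_\ell(f_\ell)\ \ge\ \frac{G_{k-1}}{1+4p_k\,f_{i,\ell}}.\tag{8}$$

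Consider the expensive links whose partner is not expensive. Host $i$ uses such a link only on paths that also contain its partner, as it would otherwise swap the two. Each path contains at most one full pair, so the total flow of host $i$ on these links is at most $w_k$. Thus at most $\sqrt N$ of them have $f_{i,\ell}>w_k/\sqrt N$. By (8), each of the others contributes at least $1/(4+16J\sqrt N)$ to the total cost. Since that cost is at most $2^J$, there are only $O(\sqrt N)$ such links.

The remaining $N-O(\sqrt N)$ pairs consist of two expensive links. As $f_{i,\ell}\le w_k/(12J)$, inequality (8) shows that both links have latency at least $G_{k-1}/(1+N/3)$. This proves $G_k\ge(3-o(1))\,G_{k-1}$.

Every path meets every pair of level $J$, so the equilibrium costs at least $G_J\ge(3-o(1))^J>2^J$. This contradiction proves part 2 of Theorem 2. ∎
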